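# The Price of Unknown Hyperparameters in Constrained Efficient Global Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study global optimization of an expensive black-box function under black-box constraints when the kernel and its norm bound are only known to belong to a list of candidates. For every nested list of kernels with a constant mean term, and problems with a known fallback decision, we determine which combinations of cumulative regret and violation guarantees are attainable, up to logarithmic factors. For Matérn kernels of unknown smoothness we obtain the same characterization without a fallback. The answer is governed by the exact penalty constant of the problem, which does not affect the minimax rates when the hyperparameters are known. If this constant is bounded, the violation can adapt to the true kernel. If it is unrestricted, every no-regret algorithm pays the violation of the roughest candidate, even on linear programs. Our algorithm, H-CONFIG, attains the whole frontier without knowing the constant. With high probability, it makes no false declaration of infeasibility if at least one candidate is correct. We also determine the trade-off for a single returned solution, and show that no algorithm has sublinear regret and violation for all continuous constraints.

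## 1. Introduction

Controller tuning, materials design and many other tasks require minimizing one expensive, noisy function while keeping several others below a threshold. Efficient global optimization, or Bayesian optimization, learns these functions with Gaussian process surrogates. Xu et al. (2023) showed that optimism suffices for this problem. Their algorithm, CONFIG, replaces the objective and the constraints by lower confidence bounds. Its cumulative regret and violation are $\mathcal O(\gamma_T\sqrt T)$, where $\gamma_T$ is the maximum information gain. It needs no penalty parameter and can declare infeasibility.

These guarantees require the correct kernels and norm bounds. With wrong ones, the method can exclude the optimum or declare a feasible problem infeasible. Xu et al. close their paper by leaving misspecified hyperparameters open. We ask what can be guaranteed without this knowledge, and at what price.

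Earlier work falls into three groups. The first treats constraints under a known model. It includes safe exploration (Sui et al., 2015), constrained expected improvement (Gardner et al., 2014), primal-dual methods (Zhou & Ji, 2022) and penalty methods (Lu & Paulson, 2022). Fiedler et al. (2024) and Zhang et al. (2023) weaken the model assumptions needed for safety, but do not address global regret.

The second group treats unknown hyperparameters without constraints. These methods enlarge the function class over time (Berkenkamp et al., 2019) or select among candidates (Agarwal et al., 2017; Ziomek et al., 2024a,b; Margraf et al., 2026). If only the returned solution matters, adaptation costs logarithmic factors (Grill et al., 2015; Shang et al., 2019).

The third group is the closest to this paper. It describes the unavoidable trade-offs in unconstrained cumulative regret. Such results exist for finitely many arms (Lattimore, 2015), Hölder classes (Locatelli & Carpentier, 2018; Hadiji, 2019), nested linear models (Zhu & Nowak, 2022) and Matérn kernels (Liu & Singh, 2023).

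Constraints add two difficulties. Violation is a sum of positive parts, so a wrong model cannot be detected by averaging observations over different points. Moreover, a tiny change in a constraint can cause a large change in the optimal value.

**Table 1.** Comparison with the closest results.

| Works | Constraints | Unknown hyperparameters | Matching lower bound |
|---|---|---|---|
| Xu et al. (2023) | ✓ | ✗ | ✗ |
| Ma & Scarlett (2026) | ✗ | ✗ | general kernel |
| Berkenkamp et al. (2019); Ziomek et al. (2024a) | ✗ | ✓ | ✗ |
| Hadiji (2019); Liu & Singh (2023) | ✗ | ✓ | Hölder; Matérn |
| This paper | ✓ | ✓ | nested kernels with a fallback; Matérn |

**Our contributions.** We associate with each candidate $m$ a cost profile $C_m(\eta)$, the cost of searching that model down to accuracy $\eta$. Suppose that regret $\bar R_m$ is required whenever candidate $m$ is correct. We show that, on problems with exact penalty constant $\Lambda$, the additional violation caused by not knowing the candidate is
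$$\max_m\ C_m\!\left(\frac{\bar R_m}{\Lambda T}\right),$$
up to logarithmic factors and a constant in the argument (Thms. 4.5 and 4.6). One algorithm attains this for all $\Lambda$ simultaneously.

For the returned solution, adaptation requires committing to a bound on $\Lambda$ and paying that bound in the convergence rate (Thm. 4.7). The penalty-dependent rate that CONFIG removed therefore becomes unavoidable for adaptive methods. Some prior restriction on the constraints is necessary even for consistency (Thm. 4.8). Finally, our algorithm retains the ability to declare infeasibility (Thm. 5.1).

## 2. Notation and Preliminaries

### 2.1 Problem statement

We consider
$$\min_{x\in\mathcal X} f(x)\quad\text{subject to}\quad g_i(x)\le0,\quad i\in[N].\tag{1}$$
All functions take values in $[-1,1]$. We write $g=\max_i g_i$, and $f^*$ for the optimal value when (1) is feasible. The set $\mathcal X$ is finite; Remark 1 covers continuous domains.

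A query returns all $N+1$ values with additive noise. The noise vectors are i.i.d., with centered 1-sub-Gaussian coordinates. The budget is $T\ge4$ queries. Lower bounds use independent $\mathcal N(0,1)$ noise and need only one constraint.

We are given kernels $k_1,\dots,k_K$, called *models*, with $1\le k_m(x,x)\le\kappa$. A norm bound $B$ is absorbed by replacing $k$ with $B^2k$. Model $m$ is *valid* if $f,g_1,\dots,g_N$ all lie in the unit ball of its reproducing kernel Hilbert space. Different kernels for different functions can be accommodated by summing them. The list is *nested* if every $k_{m+1}-k_m$ is positive semidefinite, so that the unit balls increase with $m$.

**Assumption 2.1.** Problem (1) is feasible, and some unknown model $m^*$ is valid.

**Definition 2.2.** The *penalty constant* of a feasible problem is the smallest $\Lambda\in[1,\infty]$ such that $f(x)+\Lambda[g(x)]^+\ge f^*$ for all $x$.

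For a convex program, $\Lambda$ is at most the larger of 1 and the sum of the Lagrange multipliers. Our algorithms are never given $\Lambda$.

### 2.2 Gaussian process surrogates

For a list of points $Z$ and a noise level $\varepsilon$, define
$$w(x)=(K_Z+\varepsilon^2I)^{-1}k_m(Z,x),\qquad \sigma^2_{m,\varepsilon}(x\mid Z)=k_m(x,x)-k_m(Z,x)^\top w(x),$$
where $K_Z$ is the Gram matrix of $k_m$. The posterior mean for data $y$ is $w(x)^\top y$.

Let $\varepsilon_j=2^{-j}$, and let $J$ be the smallest integer with $4^J>T$. Then $\frac1{2\sqrt T}\le\varepsilon_J<\frac1{\sqrt T}$.

**Definition 2.3.** Let $D_m(\varepsilon)$ be the largest length of a sequence satisfying $\sigma_{m,\varepsilon}(z_s\mid z_1,\dots,z_{s-1})>\varepsilon$ for every $s$. The *cost profile* of model $m$ is
$$C_m(\eta)=\max_{j\in[J]:\ \varepsilon_j\ge\eta}\ \min\left\{\varepsilon_jT,\ \frac{D_m(\varepsilon_j)}{\varepsilon_j}\right\},\qquad 0\le\eta\le\tfrac12 .$$

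The quantity $D_m$ is a form of eluder dimension (Russo & Van Roy, 2013). Resolving the model to accuracy $\varepsilon$ takes about $D_m(\varepsilon)/\varepsilon^2$ queries, each costing about $\varepsilon$. Since $D_m(\varepsilon_j)\ge1$, we have $C_m(0)\ge\sqrt T/2$.

**Lemma 2.4.** Let $\gamma_{m,T}=\max_{|Z|=T}\frac12\log\det(I+K_Z)$, with repeated points allowed, and let $\Gamma_m=3\gamma_{m,T}+1$. Then
$$C_m(\eta)\le\min\{\sqrt{\Gamma_mT},\ \Gamma_m/\eta\}.$$
For a Matérn-$\nu$ kernel on any finite subset of $[0,1]^d$, with $p=2+d/\nu$,
$$C_m(\eta)=\tilde{\mathcal O}\big(\min\{T^{1-1/p},\ \eta^{1-p}\}\big).$$

The rate $\sqrt{\gamma_TT}$ is minimax optimal for a known kernel, up to logarithms (Ma & Scarlett, 2026). The notation $\tilde{\mathcal O}$ hides logarithmic factors, and in Matérn statements also constants depending on the kernels.

### 2.3 Performance metric

As in Xu et al. (2023), we use
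$$R_T=\sum_{t=1}^T(f(x_t)-f^*),\qquad R_T^+=\sum_{t=1}^T[f(x_t)-f^*]^+,\qquad \mathcal V_T=\sum_{t=1}^T[g(x_t)]^+ .$$
Here $\mathcal V_T$ dominates the cumulative violation of each constraint. We prove upper bounds for $R_T^+$ and lower bounds for $R_T$, so all results apply to both.

**Definition 2.5.** An algorithm *attains the targets* $(\bar R_m,\bar V_m(\cdot))_{m\in[K]}$ if the following holds for every $m$ and $\Lambda\in[1,\infty]$. On each feasible problem with valid model $m$ and penalty constant at most $\Lambda$, with probability at least $3/4$, it makes $T$ queries with $R_T\le\bar R_m$ and $\mathcal V_T\le\bar V_m(\Lambda)$.

## 3. Algorithm

Handicapped CONFIG (H-CONFIG) keeps a *level* $\ell_m$ for each model. This is the lowest objective value that the model has not ruled out. The algorithm follows the most optimistic model after adding a handicap to each level.

Its inputs are a confidence level $\delta$ and tolerances $\Delta_m\in[T^{-1/2},1]$. Set
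$$\beta=2\log\frac{8KJT|\mathcal X|(N+1)}{\delta},\qquad n_j=\lceil\beta/\varepsilon_j^2\rceil,\qquad \rho_m=2(\Delta_1+\dots+\Delta_m).$$

**Algorithm 1: H-CONFIG.** Execution ends as soon as $T$ queries have been made.

1. Make all models active. Set $\ell_m=-1$ and $Z_{m,j}=\emptyset$ for all $m,j$.
2. While some model is active:
   - Choose an active $m$ minimizing $\ell_m+\rho_m$, and call Test$(m,\ell_m)$.
   - If it returns *refuted* and $\ell_m<1$, increase $\ell_m$ by $1/T$. Otherwise deactivate $m$.
3. **Declare infeasibility.**

**Test$(m,\ell)$.** Set $A=\mathcal X$. For each *layer* $j=1,\dots,J$:

1. While some $x\in A$ has $\sigma_{m,\varepsilon_j}(x\mid Z_{m,j})>\varepsilon_j$, *probe* the first such $x$ in a fixed order:
   - Query $x$ up to $n_j$ times. Let $\bar y_0,\dots,\bar y_N$ be the running averages after $s$ of these queries.
   - Return *contradicted* as soon as $\max\{\bar y_0-\ell,\bar y_1,\dots,\bar y_N\}>10\varepsilon_j+\sqrt{\beta/s}$.
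   - If all $n_j$ checks pass, the probe is *complete*. Add $x$ and its averages to $Z_{m,j}$.
2. Compute posterior means $\mu_0,\dots,\mu_N$ from $Z_{m,j}$ with noise level $\varepsilon_j$. Remove from $A$ every $x$ with $\max\{\mu_0(x)-\ell,\mu_1(x),\dots,\mu_N(x)\}>3\varepsilon_j$.
3. If $A=\emptyset$, return *refuted*.

The lists $Z_{m,j}$ persist between calls. Since $n_J>T$, each call either returns or exhausts the budget. The running time is polynomial in $|\mathcal X|,T,K,N$.

The independent layers come from Auer (2002) and Valko et al. (2013), and the handicaps follow Lattimore (2015). Optimism over candidates with elimination appears in Ziomek et al. (2024b). Calandriello et al. (2022) repeat queries to save computation. We repeat them to check each point directly, which bounds the violation caused by an invalid model.

## 4. Analysis

All proofs are in the appendix. Define the *excess* of $x$ at level $\ell$ by
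$$e_\ell(x)=\max\{f(x)-\ell,\ g(x)\}\le2 .$$

**Lemma 4.1.** There is an event $\mathcal E$ of probability at least $1-\delta$ on which:

(a) every running average of $s$ queries in a probe is within $\sqrt{\beta/s}$ of the true value;

(b) a valid model is never contradicted, and never refutes a level $\ell$ with $\min_xe_\ell(x)\le1/T$.

The next lemma does not assume that any model is valid.

**Lemma 4.2.** On $\mathcal E$, the following hold for every model $m$.

(a) A complete probe of $x$ in layer $j$ at level $\ell$ implies $e_\ell(x)\le12\varepsilon_j$.

(b) Layer $j\ge2$ is entered only after a complete probe in layer $j-1$.

(c) The sum of $[e_\ell(x_t)]^+$ over all queries of model $m$ in layer $j$, each taken at its own level, is at most $65\beta\min\{\varepsilon_jT,\ D_m(\varepsilon_j)/\varepsilon_j\}$.

**Theorem 4.3.** Under Assumption 2.1, with probability at least $1-\delta$, H-CONFIG does not declare infeasibility, and
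$$R_T^+\le T\rho_{m^*}+81\beta J\Big[\sum_{m\le m^*}C_m(0)+\sum_{m>m^*}C_m\big(\tfrac{\Delta_m}{48}\big)\Big],$$
$$\mathcal V_T\le65\beta J\Big[\sum_{m\le m^*}C_m(0)+\sum_{m>m^*}C_m\big(\tfrac{\Delta_m}{48\Lambda}\big)\Big].$$

For $K=1$ and $\Delta_1=T^{-1/2}$, both bounds are $\tilde{\mathcal O}(\sqrt{\gamma_TT})$.

**Remark 1.** On a continuous domain, run the algorithm on a finite grid containing a point at which all functions are within $1/T$ of their values at an optimum. Lemma 4.1(b) allows this slack. Thm. 4.3 then holds with the $f^*$ and $\Lambda$ of the continuous problem. Matérn unit balls on $[0,1]^d$ are uniformly Hölder continuous, so a grid of size polynomial in $T$ suffices.

To show that these bounds are optimal, we need a function that a given sampling design cannot detect. The construction is related to that of Ma & Scarlett (2026). Put $L=1+\log(1+\kappa T)$.

**Lemma 4.4.** Let $0<\varepsilon\le1/2$, and let $\pi:\mathcal X\to[0,\infty)$ have total mass at most $\min\{T,\ D_m(\varepsilon)/(3L\varepsilon^2)\}$. There is a function $u$ with
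$$\max u=\max|u|=\varepsilon/2,\qquad \|u\|_{k_m}^2+\sum_x\pi(x)u(x)^2\le1 .$$

For general kernels, we prove optimality in the *fallback setting*, which has two features.

- Each model contains the constants in $[-1,1]$, that is, $\|1\|_{k_m}\le1$. Adding 1 to a kernel ensures this.
- There is one additional decision $x_\circ\notin\mathcal X$ with known values $f(x_\circ)=g_i(x_\circ)=0$, such as a default controller.

Thm. 4.3 applies here after setting $k_m(x_\circ,x_\circ)=1$ and $k_m(x_\circ,x)=0$ for $x\in\mathcal X$. This preserves validity and increases $D_m$ by at most one, so it at most doubles $C_m$.

The following theorem is our main result.

**Theorem 4.5.** In the fallback setting, let $\sqrt T\le\bar R_m\le T/48^2$ for all $m$, and define
$$P(\Lambda)=\max_m\ C_m\!\left(\frac{48\bar R_m}{\Lambda T}\right).$$

(a) If an algorithm attains $(\bar R_m,\bar V_m)_{m\in[K]}$, then for all $m$ and $\Lambda$,
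$$\bar R_m\ge\frac{P(1)}{48L},\qquad \bar V_m(\Lambda)\ge\frac{P(\Lambda)}{48L},\qquad \bar V_m(\Lambda)\ge\frac{C_m(0)}{96L}-32\sqrt T .$$

(b) Suppose that the list is nested. There are a sublist and tolerances, depending only on $T$, the kernels and $(\bar R_m)$, for which H-CONFIG satisfies the following. Under Assumption 2.1, with probability at least $1-\delta$,
$$R_T^+=\tilde{\mathcal O}\big(\bar R_{m^*}+P(1)\big),\qquad \mathcal V_T=\tilde{\mathcal O}\big(C_{m^*}(0)+P(\Lambda)\big).$$
The hidden factors do not depend on $K$.

(c) For an arbitrary list, the statement of (b) holds with the bounds $\tilde{\mathcal O}(K(\bar R_{m^*}+P(1)))$ and $\tilde{\mathcal O}(K(\bar R_{m^*}+P(\Lambda)))$.

Thus, for a nested list and violation targets of at least $\sqrt T$, the conditions
$$\boxed{\ \bar R_m\gtrsim P(1)\quad\text{and}\quad\bar V_m(\Lambda)\gtrsim C_m(0)+P(\Lambda)\quad\text{for all }m,\Lambda\ }$$
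are necessary and sufficient, up to logarithmic factors. For other lists, (c) is optimal up to a further factor $K$ among targets with $\bar V_m\ge\bar R_m$.

The first condition already applies without constraints. The second says that constraints shrink the required search accuracy by the factor $\Lambda$. In particular, $P(\infty)=\max_mC_m(0)$ for every choice of regret targets. A violation bound that is independent of $\Lambda$, as CONFIG's is, cannot adapt to the model.

For Matérn kernels no fallback is needed.

**Theorem 4.6.** Let $\mathcal X=[0,1]^d$. Fix unit-variance Matérn kernels with smoothness $\nu_1>\dots>\nu_K$, and put $p_m=2+d/\nu_m$. Let $r_m\in[\frac12,1)$. Targets
$$\bar R_m=\tilde{\mathcal O}(T^{r_m}),\qquad \bar V_m(T^\lambda)=\tilde{\mathcal O}(T^{v_m(\lambda)}),\quad\lambda\in[0,\infty],$$
are attainable for all large $T$ if and only if, for all $m,m',\lambda$,
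$$r_{m'}\ge(p_m-1)\min\Big\{\frac1{p_m},\,1-r_m\Big\},$$
$$v_{m'}(\lambda)\ge\max\Big\{1-\frac1{p_{m'}},\ (p_m-1)\min\Big\{\frac1{p_m},\,1-r_m+\lambda\Big\}\Big\}.$$
The term involving $\lambda$ is incurred on a problem whose objective and constraint are both affine.

The condition on $r$ is the unconstrained trade-off studied by Hadiji (2019) and Liu & Singh (2023). Tab. 2 gives an example. In its second row, the violation adapts fully when $\Lambda$ is bounded. A penalty constant of $T^{1/18}$ removes the entire benefit.

**Table 2.** Exponents of $T$ for $d=1$, $\nu\in\{5/2,1/2\}$ and $\Lambda=T^\lambda$.

| | Regret, $\nu=\frac52$ | Regret, $\nu=\frac12$ | Violation, $\nu=\frac52$ | Violation, $\nu=\frac12$ |
|---|---|---|---|---|
| $\nu$ known | $7/12$ | $3/4$ | $7/12$ | $3/4$ |
| Unknown, favoring $\frac52$ | $7/12$ | $29/36$ | $\min\{\frac34,\frac7{12}+3\lambda\}$ | $3/4$ |
| Unknown, favoring $\frac12$ | $3/4$ | $3/4$ | $3/4$ | $3/4$ |

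We next consider a single solution $\hat x$ returned after $T\ge2K$ queries. Let $\alpha_m=C_m(0)/T\le\sqrt{\Gamma_m/T}$ and $\tau_m=208\beta JK\alpha_m$.

**Theorem 4.7.** (a) Let $b_1\le\dots\le b_K$ satisfy $b_m\ge\tau_m$. There is a procedure such that, under Assumption 2.1, with probability at least $1-2\delta$,
$$f(\hat x)-f^*\le4Kb_{m^*},\qquad g(\hat x)\le3\max\{\tau_m:\ m\le m^*\ \text{ or }\ 3\Lambda\tau_m\ge b_m\}.$$

(b) In the fallback setting, let $0<b_m\le1/2$. Suppose that a procedure has $f(\hat x)-f^*\le b_m$ with probability at least $3/4$ whenever model $m$ is valid. If $\Lambda\ge1$ and $\Lambda\alpha_m\ge96Lb_m$, there is a problem on which
$$g(\hat x)\ge\alpha_m/(48L)$$
with probability at least $5/8$. Every model is valid for this problem, and its penalty constant is at most $\Lambda$.

To interpret this, order the models by $\alpha_m$ and take $b_m=\Lambda_0\tau_m$. If $\Lambda<\Lambda_0/3$, both errors have the rate of the valid model, with an extra factor $\Lambda_0$ in the suboptimality. If $\Lambda$ exceeds $\Lambda_0$ by a factor $\tilde{\mathcal O}(K^2)$, any procedure with these suboptimality guarantees has the violation of the most complex model. So $\Lambda_0$ acts as a penalty parameter that an adaptive method cannot avoid.

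Finally, without constraints, a bandit algorithm on a slowly refined grid has sublinear regret for every continuous objective. One constraint makes this impossible.

**Theorem 4.8.** Let $\mathcal X=[0,1]$ and $f(x)=x$. For every algorithm, even one that knows $T$ and observes no noise, there is a continuous feasible constraint $g$ with
$$\limsup_{T\to\infty}\ \frac{\max\{\mathbb ER_T,\ \mathbb E\mathcal V_T\}}T>0 .$$

The proof iterates a resisting-oracle construction of the kind used by Stephens & Baritompa (1998) and Vinod et al. (2020).

## 5. Infeasibility Declaration

Thm. 4.3 rules out false declarations, with high probability, as long as one model is valid. An invalid model that finds no feasible point only deactivates itself. Conversely, infeasible problems are detected whether or not any model is valid.

**Theorem 5.1.** (a) Suppose that $\min_xg(x)\ge\eta>0$, and let
$$\overline T=2\beta\sum_{m=1}^K\ \sum_{j\in[J]:\ \varepsilon_j\ge\eta/24}\frac{D_m(\varepsilon_j)}{\varepsilon_j^2}.$$
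If $\overline T<T$, then H-CONFIG declares infeasibility within $\overline T$ queries with probability at least $1-\delta$.

(b) Let $\|1\|_{k_m}\le1$ and $0<\varepsilon\le1/2$. Suppose that an algorithm declares infeasibility with probability at most $1/4$ on every feasible problem with valid model $m$. On the problem $f\equiv0$, $g\equiv\varepsilon/16$, it declares within $\min\{T,\ D_m(\varepsilon)/(3L\varepsilon^2)\}$ queries with probability at most $3/8$.

The two bounds agree up to logarithms, the factor $K$ and a constant rescaling of the margin.

## 6. Conclusion

We have characterized the cost of unknown hyperparameters in constrained efficient global optimization. Each candidate must be searched to an accuracy equal to its per-query regret tolerance divided by the penalty constant. H-CONFIG does this without knowing the constant or the valid candidate, and our lower bounds show that this cost is necessary.

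The results have three limitations. Bounds on the range and the noise level are assumed known. The lower bound for general kernels uses a fallback decision. Each candidate also describes the objective and the constraints jointly, so the frontier for a separate list per function remains open.

## A. Proof of Lemma 2.4

Any initial segment $Z$ of a sequence from Definition 2.3 satisfies
$$\log\det(I+\varepsilon^{-2}K_Z)=\sum_s\log\big(1+\varepsilon^{-2}\sigma_{m,\varepsilon}^2(z_s\mid z_1,\dots,z_{s-1})\big)\ge|Z|\log2.\tag{2}$$

Let $\varepsilon=\varepsilon_j$ and $q=\min\{D_m(\varepsilon),\lfloor\varepsilon^2T\rfloor\}$. Repeating each of the first $q$ points $\varepsilon^{-2}$ times gives a design of size $q/\varepsilon^2\le T$. By (2), its information gain is at least $\frac q2\log2$. Hence
$$q\le3\gamma_{m,q/\varepsilon^2}\le3\gamma_{m,T}.$$

Put $q'=\min\{D_m(\varepsilon),\varepsilon^2T\}\le q+1\le\Gamma_m$. The $j$-th term in the profile is $q'/\varepsilon$. It is at most $\Gamma_m/\varepsilon$, and at most $\sqrt{q'T}$ because $q'\le\varepsilon^2T$. This proves the first claim.

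Matérn kernels satisfy $\gamma_n=\tilde{\mathcal O}(n^{d/(2\nu+d)})$ (Vakili et al., 2021a; see also Ma & Scarlett, 2026, Table 1). Solving $q\le3\gamma_{m,q/\varepsilon^2}$ gives $q=\tilde{\mathcal O}(\varepsilon^{-d/\nu})$. The $j$-th term is therefore $\tilde{\mathcal O}(\min\{\varepsilon T,\varepsilon^{1-p}\})$. Maximizing over $\varepsilon\ge\eta$ completes the proof. ∎

## B. Proof of Lemma 4.1

Once $x\in Z_{m,j}$, we have $\sigma_{m,\varepsilon_j}(x\mid Z_{m,j})<\varepsilon_j$. Each triple $(m,j,x)$ is thus probed at most once. We may therefore draw an independent noise sequence for each triple in advance, without changing the law of the run.

Part (a) concerns at most $KJ|\mathcal X|(N+1)T$ averages. Each fails its bound with probability at most $2e^{-\beta/2}$.

For a valid model $m$, define a *virtual run* using the same noise. It processes all $2T+1$ levels in increasing order, and all layers at each level. It omits the contradiction checks and has no budget. Let $A_{\ell,j}$ and $Z_{\ell,j}$ be its surviving set and list after layer $j$ at level $\ell$, with $A_{\ell,0}=\mathcal X$.

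The points of $Z_{\ell,j}$ are determined by $(A_{\ell',j-1})_{\ell'\le\ell}$. By induction on $j$, they depend only on noise from layers below $j$. They are therefore independent of the noise in layer $j$.

Writing $\phi(x)=k_m(x,\cdot)$, direct expansion gives the identity (Vakili et al., 2021b)
$$\sigma_{m,\varepsilon}^2(x\mid Z)=\Big\|\phi(x)-\sum_{z\in Z}w_z(x)\phi(z)\Big\|_{k_m}^2+\varepsilon^2\|w(x)\|^2 .$$
For $x\in A_{\ell,j-1}$, $Z=Z_{\ell,j}$ and $\varepsilon=\varepsilon_j$, the left side is at most $\varepsilon_j^2$. Hence each posterior mean has bias at most $\varepsilon_j$, and $\|w(x)\|\le1$.

Conditionally on the lower layers, the noise in this mean is sub-Gaussian with variance proxy at most $1/n_j\le\varepsilon_j^2/\beta$. Its total error exceeds $2\varepsilon_j$ with probability at most $2e^{-\beta/2}$.

There are at most $4KJT|\mathcal X|(N+1)$ events altogether. Let $\mathcal E$ be the event that none fails. By the choice of $\beta$, $\mathbb P(\mathcal E)\ge1-\delta$.

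On $\mathcal E$, a point with $e_\ell(x)\le1/T\le\varepsilon_J$ is never removed. Also, every $x\in A_{\ell,j}$ has $e_\ell(x)\le5\varepsilon_j$, including when $j=0$. Every point probed in layer $j$ therefore has excess at most $10\varepsilon_j$, and passes all checks by (a). The actual calls of model $m$ thus form an initial segment of its virtual run, which proves (b). ∎

## C. Proof of Lemma 4.2

On $\mathcal E$, passing the check after $s$ queries implies
$$e_\ell(x)\le10\varepsilon_j+2\sqrt{\beta/s}.\tag{3}$$
Taking $s=n_j$ proves (a).

Part (b) holds because $\sigma_{m,\varepsilon_{j-1}}(x\mid\emptyset)\ge1>\varepsilon_{j-1}$, so layer $j-1$ cannot be passed with an empty list.

For (c), consider a probe that makes $s+1\le n_j$ queries. Then $s\le\beta/\varepsilon_j^2$, and (3) holds if $s\ge1$. The total positive excess of the probe is at most
$$2+10\varepsilon_js+2\sqrt{\beta s}\le13\beta/\varepsilon_j .$$

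The points probed in layer $j$ form a sequence as in Definition 2.3, so there are at most $D_m(\varepsilon_j)$ of them. Only the last probe of a model can be incomplete. Their number is therefore also at most $1+T/n_j\le5\varepsilon_j^2T$. Multiplying these bounds proves (c). ∎

## D. Proof of Theorem 4.3

Work on $\mathcal E$. By Lemma 4.1, model $m^*$ stays active and $\ell_{m^*}\le f^*+1/T$. In particular, infeasibility is not declared.

Whenever model $m$ is called at level $\ell$, the selection rule gives $\ell\le f^*+1/T+\rho_{m^*}-\rho_m$. Since every $\Delta_m\ge1/T$,
$$\ell\le f^*+\rho_{m^*}\quad(m\le m^*),\qquad\qquad \ell\le f^*-\Delta_m\quad(m>m^*).\tag{4}$$

**Models $m\le m^*$.** Each query has violation at most $[e_\ell]^+$ and positive regret at most $[e_\ell]^++\rho_{m^*}$. By Lemma 4.2(c), the total positive excess of model $m$ is at most $65\beta JC_m(0)$.

**Violation of a model $m>m^*$.** Assume $\Lambda<\infty$, since otherwise the preceding bound suffices. If $g(x)<\Delta_m/(2\Lambda)$, then Definition 2.2 and (4) give
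$$f(x)\ge f^*-\Delta_m/2\ge\ell+\Delta_m/2 .$$
Thus $e_\ell(x)\ge\Delta_m/(2\Lambda)$ for every $x$. By Lemma 4.2(a,b), the model enters only layers with $\varepsilon_j\ge\Delta_m/(48\Lambda)$. Its violation is at most $65\beta JC_m(\Delta_m/(48\Lambda))$.

**Regret of a model $m>m^*$.** By (4), each query has positive regret at most $[e_\ell-\Delta_m]^+$. Layers with $\varepsilon_j>\Delta_m/12$ contribute at most $65\beta JC_m(\Delta_m/48)$.

In the remaining layers, complete probes contribute nothing, by Lemma 4.2(a). By (3), the one possible incomplete probe contributes at most
$$2+\sup_{s\ge0}\big(2\sqrt{\beta s}-s\Delta_m/6\big)=2+6\beta/\Delta_m\le8\beta/\Delta_m .$$
Some $j\in[J]$ has $\varepsilon_j\in[\Delta_m/2,\Delta_m]$. Since $\Delta_m^2T\ge1$, this gives $C_m(\Delta_m/48)\ge1/(2\Delta_m)$. The incomplete probe therefore costs at most $16\beta C_m(\Delta_m/48)$.

Summing over the models proves both bounds. ∎

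## E. Proof of Lemma 4.4

Work in the finite-dimensional span of the features $\phi(x)=k_m(x,\cdot)$. Put
$$H=I+\sum_x\pi(x)\phi(x)\phi(x)^\top,\qquad s(x)^2=\phi(x)^\top H^{-1}\phi(x),\qquad D=D_m(\varepsilon)\ge1 .$$
Suppose that $s(x)^2\le\varepsilon^2/2$ for all $x$.

Each eigenvalue $\zeta$ of $H-I$ lies in $[0,\kappa T]$. From $\log(1+\zeta)\le\zeta$ we obtain
$$\log(1+\zeta)\le\big(1+\log(1+\zeta)\big)\frac{\zeta}{1+\zeta}\le L\,\frac\zeta{1+\zeta}.$$
Consequently,
$$\log\det H\le L\operatorname{tr}\big(H^{-1}(H-I)\big)=L\sum_x\pi(x)s(x)^2\le D/6 .$$

Let $Z$ be a sequence of length $D$ from Definition 2.3. By (2), and by monotonicity and concavity of $\log\det$,
$$D\log2\le\log\det\Big(H+\varepsilon^{-2}\sum_{z\in Z}\phi(z)\phi(z)^\top\Big)\le\log\det H+\varepsilon^{-2}\sum_{z\in Z}s(z)^2\le\tfrac23D .$$
This is a contradiction. Hence a maximizer $z$ of $s$ has $s(z)^2>\varepsilon^2/2$.

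Define
$$u(x)=\frac{\varepsilon}{2s(z)^2}\,\phi(x)^\top H^{-1}\phi(z).$$
Then $u(z)=\varepsilon/2$, and $|u|\le\varepsilon/2$ by Cauchy–Schwarz. Finally,
$$\|u\|_{k_m}^2+\sum_x\pi(x)u(x)^2=\frac{\varepsilon^2}{4s(z)^2}\le1.\qquad∎$$

## F. Proof of Theorem 4.5

**Change of measure.** Fix a region $Q$, a number $n$ and a *null* problem. Stop the algorithm just before its $(\lfloor n\rfloor+1)$-th query in $Q$. Let $\pi$ be the expected query counts in $Q$ during this stopped run under the null. The mass of $\pi$ is at most $n$.

Form an *alternative* by subtracting $h$ from one function, where $h$ vanishes outside $Q$ and $\int h^2d\pi\le1/16$. By the chain rule, the Kullback–Leibler divergence between the stopped runs is $\frac12\int h^2d\pi\le1/32$. Pinsker's inequality gives
$$|\mathbb P_{\rm null}(F)-\mathbb P_{\rm alt}(F)|\le1/8\tag{5}$$
for every event $F$ determined by the stopped run. One such event is
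$$F_n=\{\text{at most $n$ queries are made in }Q\}.$$

**Part (a).** Fix models $m,m'$ and $\varepsilon=\varepsilon_j$. Set
$$Q=\mathcal X,\qquad a=\frac\varepsilon{16},\qquad n=\min\Big\{\frac T2,\ \frac{D_m(\varepsilon)}{3L\varepsilon^2}\Big\}.$$
Then
$$an\ge\frac{\min\{\varepsilon T,\ D_m(\varepsilon)/\varepsilon\}}{48L}.\tag{6}$$

For each null below, apply Lemma 4.4 to its design $\pi$ and take $h=u/4$. Thus $\max h=\max|h|=2a$, $\|h\|_{k_m}\le1/4$, and (5) holds.

We specify problems by the pair $(f,g)$ on $\mathcal X$. Every model is valid for each null, and model $m$ is valid for each alternative.

*Regret.* Suppose that $\varepsilon\ge48\bar R_m/T$. Take the null $(a,0)$ and the alternative $(a-h,0)$. In the alternative, all points are feasible and $f^*=-a$. A run of length $T$ in $F_n$ has regret at least $aT/2>\bar R_m$.

Hence $\mathbb P_{\rm alt}(F_n)\le1/4$, and (5) gives $\mathbb P_{\rm null}(F_n)\le3/8$. Under the null, the regret exceeds $an$ with probability at least $5/8$. Therefore $\bar R_{m'}\ge an$.

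*Violation caused by another model.* Put $\Delta=3\bar R_m/T$, and suppose that $\varepsilon\ge48\bar R_m/(\Lambda T)$. Take the null $(-\Delta,a)$ and the alternative $(-\Delta,a-h)$.

In the null, only $x_\circ$ is feasible, and the penalty constant is $\max\{1,\Delta/a\}\le\Lambda$. In the alternative, $f^*=-\Delta$. A run of length $T$ in $F_n$ then has regret at least $\Delta T/2>\bar R_m$. As before, $\mathbb P_{\rm null}(F_n)\le3/8$, so $\bar V_{m'}(\Lambda)\ge an$.

Maximizing (6) over the admissible $m$ and $j$ proves the first two inequalities.

*Violation within one model.* Take the null $(-1,a)$ and the alternative $(-1,a-h)$. The alternative has $f^*=-1$ and penalty constant 1. A run that meets its regret target makes at least $T/2\ge n$ queries in $\mathcal X$.

Let $W$ count the queries of the stopped run at which $h>a/2$. Then $\mathbb E_{\rm null}W\le1/(4a^2)$. Markov's inequality and (5) give $\mathbb P_{\rm alt}(W>a^{-2})\le3/8$.

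With positive probability under the alternative, the targets are met and $W\le a^{-2}$. Hence
$$\bar V_m(\Lambda)\ge\frac a2\,(n-1-a^{-2})\ge\frac{an}2-\frac1a\ge\frac{an}2-32\sqrt T .$$
Maximizing (6) over $j$ proves the third inequality.

**Part (b).** Posterior variance increases with the kernel, so $D_m$ and $C_m$ are nondecreasing in $m$. Put $R'_m=\min_{m'\ge m}\bar R_{m'}$ and $\Delta_m=48^2R'_m/T$. Comparing with a model $m'$ that attains this minimum gives
$$C_m\big(\tfrac{\Delta_m}{48\Lambda}\big)\le P(\Lambda),\qquad C_m(0)\le C_m\big(\tfrac{\Delta_m}{48}\big)+\tfrac{T\Delta_m}{48}\le P(1)+48R'_m.\tag{7}$$

Group the models by the pair $(\lfloor\log_2R'_m\rfloor,\lfloor\log_2C_m(0)\rfloor)$. Both coordinates are nondecreasing, so there are $\mathcal O(\log T)$ groups. Run H-CONFIG on the last model of each group.

The representative $\tilde m$ of the group of $m^*$ is valid by nestedness. It satisfies $R'_{\tilde m}\le2\bar R_{m^*}$ and $C_{\tilde m}(0)\le2C_{m^*}(0)$. Apply Thm. 4.3 with $\tilde m$. The regret bound follows from (7). The violation bound follows from the first inequality in (7), together with $C_m(0)\le C_{\tilde m}(0)$ for $m\le\tilde m$.

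**Part (c).** Sort the models by $\bar R_m$ and keep all of them. Then (7) holds with $R'_m=\bar R_m$. Use both inequalities of (7) in Thm. 4.3, together with $P(1)\le P(\Lambda)$. ∎

## G. Proof of Theorem 4.6

Write $\bar C_m(\eta)=\min\{T^{1-1/p_m},\eta^{1-p_m}\}$. For $\eta\le1$, this is nondecreasing in $m$.

**Sufficiency.** Use Remark 1 and take $\Delta_m=\min_{m'\ge m}T^{r_{m'}-1}$. By Lemma 2.4 and monotonicity,
$$C_m\big(\tfrac{\Delta_m}{48T^\lambda}\big)=\tilde{\mathcal O}\Big(\max_{m'}\bar C_{m'}(T^{r_{m'}-1-\lambda})\Big).$$
For $m\le m^*$, we also have $C_m(0)=\tilde{\mathcal O}(T^{1-1/p_{m^*}})$. The first condition of the theorem, with $m=m'$, implies $r_m\ge1-1/p_m$. Substituting these bounds into Thm. 4.3 gives the targets.

**Necessity.** Fix $m,m'$, and write $p=p_m$ and $\nu=\nu_m$. Below, $c>0$ denotes constants that depend only on the kernels.

The Matérn norm is equivalent to the Sobolev norm of order $\nu+d/2$. Thus affine functions have finite norm, and a smooth bump of height $2a$ and width $w\le1$ has norm $\mathcal O(aw^{-\nu})$ (Bull, 2011). For small $a$, we obtain at least $ca^{-d/\nu}$ bumps $h$ with disjoint supports in $\{x^{(1)}\ge3/4\}$ and
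$$0\le h\le2a=\max h,\qquad\|h\|_{k_m}\le1/2 .$$

Let $n=\min\{T/4,ca^{-p}\}$. If $c$ is small enough, every design of mass at most $n$ has $\int h^2d\pi\le1/16$ for one of these bumps. So (5) applies.

In each case below, $a\ge T^{-1/p}$, so $an\ge ca^{1-p}$. All amplitudes tend to zero as $T\to\infty$. For large $T$, every model is therefore valid for the null, and model $m$ is valid for the alternative.

*Regret.* Let $Q=\{x^{(1)}\ge1/2\}$ and $a=\max\{2\bar R_m/T,T^{-1/p}\}$. Take the null $(ax^{(1)},0)$ and the alternative $(ax^{(1)}-h,0)$.

The alternative has $f^*\le-a$. A run of length $T$ in $F_n$ has regret at least $3aT/4>\bar R_m$. Thus $\mathbb P_{\rm null}(F_n)\le3/8$, and
$$\bar R_{m'}\ge an/2\ge c\,\bar C_m(\bar R_m/T).$$

*Violation caused by another model.* Keep $Q$, and put
$$\varphi(x)=x^{(1)}-\tfrac14,\qquad\Delta=9\bar R_m/T,\qquad a=\max\{\Delta/\Lambda,\,T^{-1/p}\}.$$
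The null $(-\Delta\varphi,a\varphi)$ is a linear program with penalty constant at most $\Lambda$. The alternative $(-\Delta\varphi,a\varphi-h)$ is feasible at the peak of $h$, so its optimal value is at most $-\Delta/2$.

In the alternative, a query has regret at least $\Delta/4$ outside $Q$ and at least $-\Delta/4$ inside $Q$. A run of length $T$ in $F_n$ therefore has
$$R_T\ge(T-2n)\Delta/4\ge\Delta T/8>\bar R_m .$$
Again $\mathbb P_{\rm null}(F_n)\le3/8$. Under the null, each query in $Q$ has violation at least $a/4$. Hence
$$\bar V_{m'}(\Lambda)\ge an/4\ge c\,\bar C_m\big(\bar R_m/(\Lambda T)\big).$$

*Violation within one model.* Let $Q=[0,1]^d$ and $a=T^{-1/p}$. Take the null $(0,a)$ and the alternative $(0,a-h)$. The alternative is feasible and has penalty constant 1. The argument with $W$ in Appendix F uses no guarantee under the null. Since $p>2$, it gives
$$\bar V_m(\Lambda)\ge an/2-1/a\ge cT^{1-1/p}.$$

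Comparing exponents as $T\to\infty$ proves the stated conditions. ∎

## H. Proof of Theorem 4.7

**Part (a).** We produce one candidate per model and then validate the candidates, as in Shang et al. (2019).

Let $T'=\lfloor T/(2K)\rfloor\ge T/(4K)$. Run H-CONFIG on each model alone for at most $T'$ queries, keeping the parameters for the budget $T$. Let $\hat x_m$ be the point of a complete probe in the deepest layer $j$ that has one. If there is no complete probe, take any point and put $j=0$.

Consider $m=m^*$ on $\mathcal E$. Its run uses all $T'$ queries, and only layers up to $j+1$. Some layer $j'\le j+1$ therefore receives at least $T'/J$ queries. Hence
$$\frac{T'}J\le\min\{T,\ D_m(\varepsilon_{j'})n_{j'}\}\le\frac{2\beta C_m(0)}{\varepsilon_{j'}} .$$
This gives $\varepsilon_j\le2\varepsilon_{j'}\le16\beta JK\alpha_m$. All levels are at most $f^*+1/T$. By Lemma 4.2(a), both $f(\hat x_{m^*})-f^*$ and $g(\hat x_{m^*})$ are at most $13\varepsilon_j\le\tau_{m^*}$. The same bound is trivial when $j=0$.

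Next, query each $\hat x_m$ another $T'$ times. With probability at least $1-\delta$, all resulting averages have error at most $\sqrt{\beta/T'}\le\min_m\tau_m$.

Keep $m$ if its constraint averages are all at most $2\tau_m$. Then $m^*$ is kept, and each kept $m$ has $g(\hat x_m)\le3\tau_m$. Return the kept candidate that minimizes its objective average plus $4(b_1+\dots+b_m)$.

The selected index $m$ satisfies
$$f(\hat x_m)-f^*\le3b_{m^*}+4\sum_{s\le m^*}b_s-4\sum_{s\le m}b_s\le4Kb_{m^*}.$$
If $m>m^*$, the middle expression is at most $-b_m$. Definition 2.2 then gives $b_m\le\Lambda[g(\hat x_m)]^+\le3\Lambda\tau_m$. This proves the violation bound.

**Part (b).** Put $a=\alpha_m/(48L)$. Take the null $(-2b_m,a)$, whose penalty constant is at most $\Lambda$. Let $\pi$ be its expected query counts in $\mathcal X$ over the whole run.

Choose $\varepsilon$ attaining $C_m(0)$, and let
$$\theta=\min\Big\{1,\ \frac{D_m(\varepsilon)}{3L\varepsilon^2T}\Big\}.$$
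Apply Lemma 4.4 to $\theta\pi$ and put $h=\theta u/4$. Then
$$\|h\|_{k_m}\le\tfrac14,\qquad\int h^2d\pi\le\tfrac1{16},\qquad\max|h|=\max h=\theta\varepsilon/8\ge a .$$

Model $m$ is valid for the alternative $(-2b_m,a-h)$, whose optimal value is $-2b_m$. The procedure therefore returns $x_\circ$ with probability at most $1/4$ under the alternative. By (5), it does so with probability at most $3/8$ under the null. Every other output has violation $a$. ∎

## I. Proof of Theorem 4.8

We may assume that $\mathbb E\mathcal V_T=o(T)$ for every continuous feasible $g$, since otherwise there is nothing to prove.

We construct continuous functions $g^{(q)}\ge0$ and nested closed intervals $I_q$ of positive length such that
$$g^{(q)}(1)=0,\qquad g^{(q)}\ge2^{-q}\ \text{on }[0,\tfrac12],\qquad g^{(q)}=2^{-q}\ \text{on }I_q .$$
Start with $g^{(1)}(x)=\min\{1/2,1-x\}$ and $I_1=[0,1/8]$.

Given $g^{(q)}$, sublinear violation yields a budget $T_q\ge q$ for which the expected fraction of queries in $[0,1/2]$ is at most $1/8$. Among $8T_q$ disjoint closed subintervals of $I_q$, some interval $I'_q$ is visited in that run with probability at most $1/8$.

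Let $I_{q+1}$ be the middle third of $I'_q$. Choose a continuous $\psi:[0,1]\to[0,1]$ that is supported in $I'_q$ and equals 1 on $I_{q+1}$. Set
$$g^{(q+1)}=g^{(q)}-2^{-q-1}\psi .$$

The uniform limit $g$ is continuous and vanishes on the nonempty set $\bigcap_qI_q$. Hence $f^*\le1/8$.

Since $g=g^{(q)}$ outside $I'_q$, the two runs with budget $T_q$ can be coupled to agree with probability at least $7/8$. Under $g$, the expected fraction of queries in $[0,1/2]$ is therefore at most $1/4$. For every $q$,
$$\mathbb ER_{T_q}/T_q\ge\tfrac34\cdot\tfrac12-\tfrac18=\tfrac14.\qquad∎$$

## J. Proof of Theorem 5.1

(a) Every point has excess at least $\eta$ at every level. On $\mathcal E$, Lemma 4.2(a,b) restricts all models to layers with $\varepsilon_j\ge\eta/24$. Each such layer makes at most $D_m(\varepsilon_j)n_j\le2\beta D_m(\varepsilon_j)/\varepsilon_j^2$ queries. The total is at most $\overline T<T$, so every call returns. There are finitely many levels, so all models are eventually deactivated.

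(b) Use the change of measure in Appendix F with $Q=\mathcal X$ and $n=\min\{T,\ D_m(\varepsilon)/(3L\varepsilon^2)\}$. Take the null $(0,\varepsilon/16)$ and the alternative $(0,\varepsilon/16-u/4)$, with $u$ from Lemma 4.4. The alternative is feasible, and model $m$ is valid for it. By (5), the probability of declaring within $n$ queries under the null is at most $1/4+1/8=3/8$. ∎
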